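# VALID CONFIDENCE INTERVALS FROM INPUT VARIANCE ESTIMATES THAT CAN BE NEGATIVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Monte Carlo estimators of the input variance in simulation remove the simulation noise by subtraction and can therefore be negative. Resetting them to zero can reduce the coverage of a confidence interval to one half. We ask what should replace Student's interval for such estimates. For a normal error whose variance is estimated by a difference of two independent mean squares, we give a closed-form interval with at least nominal coverage for all variances, levels and degrees of freedom (at least two for the first mean square). At each fixed variance ratio its coverage error has the same order as that of Welch's approximation. Its large-sample form replaces a variance estimate $\hat V$ with standard error $\kappa$ by $(\hat V+\sqrt{\hat V^2+(1+z^2)\kappa^2})/2$, where $z$ is the normal critical value. In the Gaussian limit model, $1+z^2$ is the smallest valid constant, the expected length is second-order optimal, and no interval whose endpoints grow sublinearly in $\hat V$ is exact. For bounded finite-horizon performance measures with one input model, we show that random perturbation estimates follow this model, provided that the total number of resampled points is of larger order than the square root of the data size. The interval is then asymptotically valid even when the budget is too small for consistent variance estimation.

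## 1 INTRODUCTION

A simulation estimate inherits error both from its finitely many runs and from the data used to fit its inputs. A confidence interval (CI) must account for both, and this is usually done by estimating the input variance and adding it to the simulation variance. The estimate is itself computed from noisy runs, and the contribution of that noise has to be subtracted. Examples are the variance bootstrap (Cheng and Holland 1997; Song and Nelson 2015), its subsampled version (Lam and Qian 2022), the bias-corrected infinitesimal jackknife (Wager et al. 2014), and the random perturbation estimator of Lam and Qian (2019).

The subtraction can leave a negative number. In one experiment of Lam and Qian (2019) this happens in 479 of 1,000 repetitions. They reset the estimate to zero and observe coverages between 83.7% and 95.1%, which are not monotone in the data size. Their theory gives budgets under which the estimate is consistent. It leaves open what interval to report when the estimate is about as noisy as it is large.

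Existing approaches fall roughly into two groups. The first uses the subtracted estimate without a coverage guarantee. It includes the approximations of Satterthwaite (1946) and Welch (1947), whose difficulties with negative coefficients were studied by Gaylor and Hopper (1969). It also includes devices that force positivity, such as a flat-prior Bayesian correction (Athey et al. 2019) or a logarithmic penalty (Chung et al. 2013). The second group obtains a guarantee by guarding against unfavorable nuisance parameters. It includes the nested cheap bootstrap (Lam 2022), maximization over a confidence set (Berger and Boos 1994), and the random-effects prediction intervals of Syring et al. (2022), who report that their provably valid versions are conservative. Closed-form or classical intervals with guarantees are known for a *sum* of mean squares (Banerjee 1961; Taraldsen 2026). For a *difference*, we know of no earlier closed-form interval that is both valid in finite samples and accurate to Welch's order.

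In this paper we construct such an interval and prove its validity through a monotonicity property of the coverage. We then prove a central limit theorem for the random perturbation estimator in the regime where it is inconsistent, which transfers the guarantee to simulation. Lastly, we show in the limit model that the interval cannot be shortened to second order, and that some conservativeness is unavoidable. All proofs are in the Appendix.

## 2 SETTING AND OVERVIEW OF THE APPROACH

Let $\psi(F)=E_F[h(X(1),\ldots,X(T))]$, where the $X(j)$ are i.i.d. from an unknown input distribution $F$. A simulation run under a distribution $G$ evaluates $h$ at $T$ independent draws from $G$. We observe i.i.d. data $X_1,\ldots,X_n$ from $F$, with empirical distribution $\hat F$. The influence function is

$$IF(x;F)=\sum_{j=1}^T\big(E_F[h\mid X(j)=x]-\psi(F)\big).$$

Write $\sigma^2=Var_F(IF(X;F))$ and $\tau^2=Var_F(h)$. Let $\hat\psi$ and $\hat\tau^2$ be the sample mean and variance of $R_0$ runs under $\hat F$. The asymptotic variance of $\hat\psi$ is

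$$V=\frac{\sigma^2}{n}+\frac{\tau^2}{R_0}.$$

Lam and Qian (2019) draw $B$ resamples of size $s$ with replacement. Under their optimal allocation, resample $b$ drives a single run $y_b$. With $N_i^b$ the count of $X_i$ in that resample, they estimate $\sigma^2$ by

$$\hat\sigma_s^2=\frac{n}{B(B-1)}\sum_{b\ne b'}(y_b-\bar y)(y_{b'}-\bar y)\sum_{i=1}^n\Big(N_i^b-\frac sn\Big)\Big(N_i^{b'}-\frac sn\Big).\tag{1}$$

Their consistency result requires $s\to\infty$ and $B/(s\sqrt n)\to\infty$. For smaller budgets, we will see that $\hat V=\hat\sigma_s^2/n+\hat\tau^2/R_0$ behaves like a normal variable with mean $V$ and standard deviation

$$\kappa=\frac{\sqrt2\,s\,\tau^2}{B\sqrt n}.\tag{2}$$

Notably, $\kappa$ does not involve $\sigma^2$, so it is easy to estimate even when $V$ is not.

Fix $\alpha\in(0,1)$ and let $z=\Phi^{-1}(1-\alpha/2)$, where $\Phi$ and $\phi$ are the standard normal distribution function and density. Welch's expansion suggests inflating $\hat V$ by $(1+z^2)\kappa^2/(4\hat V)$. This correction is meaningless when $\hat V$ is negative or near zero. We instead evaluate it at the corrected variance, that is, we solve

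$$\tilde V=\hat V+\frac{(1+z^2)\kappa^2}{4\tilde V}.$$

There is always one positive root,

$$\tilde V=\frac12\Big(\hat V+\sqrt{\hat V^2+(1+z^2)\kappa^2}\Big).\tag{3}$$

It has the form of a log-penalized likelihood estimate, as in Chung et al. (2013). Our main finding is that this particular constant, derived for small $\kappa/V$, makes $\hat\psi\pm z\sqrt{\tilde V}$ valid for every $\kappa/V$.

## 3 INTERVALS FROM A SUBTRACTED VARIANCE ESTIMATE

### 3.1 Connection to the Behrens–Fisher Problem

We begin with a finite-sample model, the Behrens–Fisher problem with a minus sign. Let $\theta_1>\theta_2\ge0$ be unknown, and let

$$\Delta\sim N(0,\theta_1-\theta_2),\qquad A\sim\theta_1\chi^2_\nu/\nu,\qquad D\sim\theta_2\chi^2_\mu/\mu$$

be independent. Here $\Delta$ is an estimation error, and $A-D$ is the unbiased estimate of its variance. We allow $\mu=\infty$, meaning $D=\theta_2$. Let $t$ be the $1-\alpha/2$ quantile of Student's distribution with $\nu$ degrees of freedom, and define

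$$a=\frac{\nu-1}{\nu+t^2},\qquad c=\frac{a^2(1+at^2)}{2}\Big(\frac1{\nu-1}+\frac1\mu\Big),$$

$$w=w(A,D)=\frac12\Big(A-aD+\sqrt{(A-aD)^2+4cD^2}\Big).\tag{4}$$

The coverage $P(|\Delta|\le t\sqrt w)$ depends on the variances only through $\lambda=\theta_2/(\theta_1-\theta_2)$. Call it $p(\lambda)$.

**Theorem 1 (Finite-sample validity)** Let $\nu\ge2$, $1\le\mu\le\infty$ and $0<\alpha<1$.

1. The coverage $p$ is nondecreasing on $[0,\infty)$, with $p(0)=1-\alpha$ and $p(\infty)=1$. In particular, $p(\lambda)\ge1-\alpha$ for all $\lambda$.
2. For fixed $\lambda$ and $\alpha$, $p(\lambda)=1-\alpha+O(\nu^{-2}+\mu^{-2})$ as $\nu,\mu\to\infty$.
3. Let $\mu<\infty$, and use positive constants $(a',c')$ in place of $(a,c)$ in (4). The coverage falls below $1-\alpha$ for small $\lambda>0$ if $a'>a$. It also does so if $a'=a$, $\nu\ge4$ and $c'\le\frac{\nu-2}{\nu}\cdot\frac{\mu}{\mu+2}\,c$.

The Student interval $\pm t\sqrt A$, which ignores $D$, is also valid. For large degrees of freedom it is too long by the factor $\sqrt{1+\lambda}$. Ours is shorter whenever $0<D<(a/c)A$.

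Theorem 1 has a use outside simulation. Consider a balanced normal one-way random-effects model with $B\ge3$ groups of size $R\ge2$, and with between and within mean squares $MS_1$ and $MS_2$. The error of the grand mean in predicting a new group's true mean fits the model above, with

$$A=(1+1/B)MS_1/R,\quad D=MS_2/R,\quad \nu=B-1,\quad \mu=B(R-1).$$

Thus (4) gives a prediction interval with guaranteed coverage. The common interval of Higgins et al. (2009) can undercover in this problem (Syring et al. 2022).

Letting $\nu\to\infty$ leads to the *Gaussian model*

$$\Delta\sim N(0,V),\qquad \hat V\sim N(V,\kappa^2),\tag{5}$$

where the two variables are independent, $V>0$ is unknown and $\kappa>0$ is known.

**Theorem 2 (Sharp constant)** In model (5), let $\tilde V_\beta=(\hat V+\sqrt{\hat V^2+\beta\kappa^2})/2$ with $\beta\ge0$. Then $P(\Delta^2\le z^2\tilde V_\beta)\ge1-\alpha$ for all $V$ if and only if $\beta\ge1+z^2$. Moreover, as $\kappa/V\to0$,

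$$P(\Delta^2\le z^2\tilde V_\beta)=1-\alpha+\frac{z\phi(z)}4(\beta-1-z^2)\frac{\kappa^2}{V^2}+O\Big(\frac{\kappa^4}{V^4}\Big).\tag{6}$$

Truncation at zero is the case $\beta=0$. The proof shows that (6) with $\beta=0$ also holds for the posterior mean of $V$ under a flat prior on $(0,\infty)$. Both repairs therefore undercover for all large $V/\kappa$.

### 3.2 Estimation Procedure

Algorithm 1 applies (3) to random perturbation. It needs no runs beyond those already used by Lam and Qian (2019).

**Algorithm 1** Studentized Multinomial Perturbation

Parameters: $B,s,R_0,\alpha$

1. Make $R_0$ runs under $\hat F$, and compute $\hat\psi$ and $\hat\tau^2$.
2. Make one run under each of $B$ resamples of size $s$, and compute $\hat\sigma_s^2$ from (1). Keep its sign.
3. Set $\hat V=\hat\sigma_s^2/n+\hat\tau^2/R_0$ and $\hat\kappa=\sqrt2\,s\hat\tau^2/(B\sqrt n)$.
4. Output $\hat\psi\pm z\sqrt{\tilde V}$, where $\tilde V$ is (3) with $\hat\kappa$ in place of $\kappa$.

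**Assumption 1 (Finite horizon)** $F$, $T$ and $h$ are fixed, $h$ is bounded, and $\sigma^2>0$.

**Assumption 2 (Budget)** $n,s,B,R_0\to\infty$ and $Bs/\sqrt n\to\infty$.

Assumption 2 weakens the consistency requirement on $B$ by a factor of $s^2$. For full-size resampling, it only asks that $B\to\infty$, where that requirement is $B/n^{3/2}\to\infty$.

**Theorem 3 (Limit of the perturbation estimator)** Under Assumptions 1 and 2,

$$\hat\psi-\psi(F)=\sqrt V\,Z_n,\qquad \hat V=V+\kappa W_n+o_p(V+\kappa),$$

where $(Z_n,W_n)$ converges in distribution to a pair of independent standard normal variables.

**Theorem 4 (Validity under input uncertainty)** Suppose Assumption 1 holds.

1. Under Assumption 2, the CI of Algorithm 1 has limit inferior of coverage at least $1-\alpha$. If also $\kappa/V\to0$, its coverage tends to $1-\alpha$ and $\tilde V/V\to1$ in probability.
2. Under Assumption 2, suppose $V/\kappa\to0$ and $\tau^2/(R_0V)\to\gamma$. Then the coverage of the reset interval $\hat\psi\pm z\sqrt{\max(\hat\sigma_s^2,0)/n+\hat\tau^2/R_0}$ tends to $\Phi(z\sqrt\gamma)$.
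3. Consider instead a nested scheme with a fixed number $B\ge3$ of resamples and $R$ runs per resample, where $n,s,R,R_0\to\infty$ and $sR_0\ge nR$. Let $A$ be $s/n$ times the sample variance of the $B$ run averages, and let $D=(s/(nR)-1/R_0)\hat\tau^2$. With $\nu=B-1$ and $\mu=\infty$, the CI $\hat\psi\pm t\sqrt{w(A,D)}$ has limit inferior of coverage at least $1-\alpha$.

In part 2, $\gamma$ is the share of the variance that comes from simulation noise. The limit is $1/2$ when $\gamma=0$. Thus, when the variance estimate is very noisy, spending more runs on the point estimate lowers the coverage of the reset interval.

### 3.3 Optimal Length and the Impossibility of Exact Coverage

We now compare (3) with other intervals in model (5). By an *interval rule* we mean $[\hat\psi-L_1,\hat\psi+L_2]$, where $(L_1,L_2)$ depends on $\hat V$ and possibly on independent randomization. Its half-length is $L=(L_1+L_2)/2\ge0$. The rule is *valid* if its coverage is at least $1-\alpha$ for all $V$.

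**Theorem 5 (Optimal length)** In model (5), every valid interval rule satisfies

$$\limsup_{V/\kappa\to\infty}\ \frac{V^2}{\kappa^2}\Big(\frac{E[L]}{z\sqrt V}-1\Big)\ge\frac{z^2}{8},\qquad\quad E[L]\ge K_\alpha\sqrt{V+\kappa}\ \text{ for all }V,$$

where $K_\alpha>0$ depends only on $\alpha$. The rule $L_1=L_2=z\sqrt{\tilde V}$ attains the first bound as a limit, and attains the second up to a factor depending only on $\alpha$.

Our interval is conservative when $\kappa/V$ is large. Student's interval, by contrast, is exact. The next result shows that it has no exact analogue here.

**Theorem 6 (No exact interval)** In model (5), suppose $|L_1|,|L_2|\le\ell(\hat V)$, where $\ell$ is locally bounded and $\ell(y)=o(|y|)$ as $|y|\to\infty$. Then the coverage cannot equal $1-\alpha$ on any nonempty open interval of values of $V$.

Natural rules have $\ell(y)$ of order $\sqrt{|y|}$ and so satisfy the growth condition. The proof uses analytic continuation in the nuisance parameter, a method that Linnik (1968) developed for the Behrens–Fisher problem.

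## 4 NUMERICAL ILLUSTRATION

This section only evaluates our formulas, with $\alpha=0.05$. We have not run new simulations. Table 1 shows that the correction is small once $\hat V$ is several standard errors above zero.

Table 1: Half-lengths in units of $\sqrt\kappa$.

| $\hat V/\kappa$ | −2 | −1 | 0 | 1 | 2 | 5 | 10 |
|---|---|---|---|---|---|---|---|
| truncation at zero | 0 | 0 | 0 | 1.96 | 2.77 | 4.38 | 6.20 |
| rule (3) | 1.37 | 1.65 | 2.06 | 2.56 | 3.09 | 4.48 | 6.23 |

For $\nu=10$ and $\mu=\infty$, we have $t=2.228$, $a=0.601$ and $c=0.080$. Interval (4) is then 15% shorter than $\pm t\sqrt A$ when $D=A/2$, and 26% shorter when $D=A$.

Part 2 of Theorem 4 also suggests an explanation for the experiment of Lam and Qian (2019). That experiment has two input models, so this is only a plausibility check. For the two largest data sizes, their Table 3 estimates the ratio of input to simulation standard error as 1.18 and 0.61. These give $\gamma=0.42$ and $0.73$, and hence $\Phi(z\sqrt\gamma)=0.90$ and $0.95$. The coverages in their Table 1 are 0.894 and 0.951. On this reading, the apparent recovery of nominal coverage reflects the growing share of simulation noise.

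## 5 CONCLUSION

We have given a closed-form substitute for Student's interval when the variance estimate is a difference that may be negative. It is valid in finite samples in the normal model, and asymptotically valid for perturbation and nested resampling of bounded finite-horizon measures. In the Gaussian limit its constant is sharp and its length is second-order optimal. It corrects for Monte Carlo noise in the variance estimate, but not for the non-normality that arises from very small input data sets. Open directions include confidence regions from indefinite covariance estimates, and the exact smallest valid $c$ in Theorem 1.

## APPENDIX: PROOFS

Let $\Gamma(x)=2\Phi(\sqrt x)-1$ be the $\chi_1^2$ distribution function. We use $K$ for finite constants that may change between lines. We will need

$$z^2\Gamma'(z^2)=z\phi(z),\qquad z^4\Gamma''(z^2)=-z\phi(z)(1+z^2)/2.\tag{7}$$

### A.1 Proof of Theorem 1

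Scale so that $\theta_1-\theta_2=1$. Then $A=(1+\lambda)\xi$ and $D=\lambda\eta$, with independent $\xi\sim\chi^2_\nu/\nu$ and $\eta\sim\chi^2_\mu/\mu$, and $p(\lambda)=E[\Gamma(t^2w)]$. At $\lambda=0$ we have $w=\xi$, so $p(0)=1-\alpha$.

**Part 1.** Take $\mu<\infty$. The case $\mu=\infty$ follows by dominated convergence, since the bounds below also give $p(\infty)=1$ in that case.

*Step 1: the derivative.* For $\lambda>0$, $w$ is the positive solution of

$$A=w+aD-cD^2/w.\tag{8}$$

Put $r=D/w$. Then $A/w=1+ar-cr^2$ is positive and bounded above. Hence $r\le K$, $w\ge\xi/K$ and $w\ge D/K$. The last bound gives $p(\infty)=1$. Differentiating (8),

$$\frac{\partial w}{\partial A}=\frac1{1+cr^2},\qquad \frac{\partial w}{\partial D}=\frac{2cr-a}{1+cr^2}.$$

Therefore

$$p'(\lambda)=\frac{t}{\sqrt{2\pi}}E\big[q\,(\xi-a\eta+2cr\eta)\big],\qquad q=\frac{w^{-1/2}e^{-t^2w/2}}{1+cr^2}.$$

Differentiation under the expectation is justified because $q\le K\xi^{-1/2}$ uniformly in $\lambda$, and $\nu>1$. Define the tilted expectation $\tilde E[f]=E[qf]/E[q]$. It suffices to show that

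$$J:=\tilde E[\xi-a\eta+2cr\eta]>0.$$

*Step 2: identities.* Equation (8) reads $(1+\lambda)\xi=w+a\lambda\eta-c\lambda r\eta$. Substituting this into $J$ gives

$$(1+\lambda)J=\tilde E[w]-a\tilde E[\eta]+(2+\lambda)c\,\tilde E[r\eta].\tag{9}$$

View $q$ as a function of $(\xi,\eta)$. Since $w$ is homogeneous of degree one and $r$ of degree zero,

$$2(\xi\partial_\xi+\eta\partial_\eta)\log q=-1-t^2w.\tag{10}$$

Using $\eta\,\partial_\eta w=wr(2cr-a)/(1+cr^2)$ and $\eta\,\partial_\eta r=r(1+ar-cr^2)/(1+cr^2)$, we also find

$$2\eta\,\partial_\eta\log q=(1+t^2w)\frac{r(a-2cr)}{1+cr^2}-\frac{4cr^2(1+ar-cr^2)}{(1+cr^2)^2}\ \le\ a(r+t^2\lambda\eta).\tag{11}$$

Integration by parts against the gamma densities (Stein's identity; see Hudson 1978) gives

$$\nu(\tilde E[\xi]-1)=\tilde E[2\xi\,\partial_\xi\log q],\qquad \mu(\tilde E[\eta]-1)=\tilde E[2\eta\,\partial_\eta\log q].\tag{12}$$

The boundary terms vanish because $q$ is bounded when either variable is held fixed. The integrands are integrable because $q(1+w)\le K\xi^{-1/2}$.

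Adding the two identities in (12) and using (10) yields

$$\nu\tilde E[\xi]+\mu\tilde E[\eta]+t^2\tilde E[w]=\nu+\mu-1.$$

Now add $\nu$ times the definition of $J$ to $t^2$ times (9). Using the last display and $(\nu+t^2)a=\nu-1$, we obtain

$$\big(\nu+(1+\lambda)t^2\big)J=(2\nu+2t^2+\lambda t^2)\,c\,\tilde E[r\eta]-(\nu+\mu-1)(\tilde E[\eta]-1).\tag{13}$$

*Step 3: a correlation inequality.* Let $u=\xi/\eta$. Then $w=\eta w_1(u)$ with $w_1$ increasing, so $r=\lambda/w_1(u)$ is decreasing in $u$. Under the tilted law, $\eta$ given $u$ is gamma distributed with shape $(\nu+\mu-1)/2$ and rate $(\nu u+\mu+t^2w_1(u))/2$. Its conditional mean is thus also decreasing in $u$. Two decreasing functions of one variable have nonnegative covariance, so

$$\tilde E[r\eta]\ge\tilde E[r]\,\tilde E[\eta].\tag{14}$$

*Step 4: conclusion.* Suppose $J\le0$. By (13), $\tilde E[\eta]>1$, and so (14) gives $\tilde E[r]\le\tilde E[r\eta]$. By (9), $\tilde E[w]<a\tilde E[\eta]$. The Cauchy–Schwarz inequality then gives

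$$\lambda\tilde E[\eta]^2\le\tilde E[\lambda\eta^2/w]\,\tilde E[w]\le a\,\tilde E[r\eta]\,\tilde E[\eta],$$

that is, $\lambda\tilde E[\eta]\le a\tilde E[r\eta]$. Inserting both bounds in (11) and (12),

$$\mu(\tilde E[\eta]-1)\le a(1+at^2)\tilde E[r\eta].$$

The definition of $c$ is equivalent to

$$2(\nu+t^2)c=a(1+at^2)(\nu+\mu-1)/\mu.\tag{15}$$

Hence the right side of (13) is at least $\lambda t^2c\,\tilde E[r\eta]>0$. This contradicts $J\le0$.

**Part 2.** Let $\varepsilon=1/\nu+1/\mu$ and $\omega=Var(A-D)=2(1+\lambda)^2/\nu+2\lambda^2/\mu$. Up to errors $O(\varepsilon^2)$, the standard expansion of the Student quantile gives

$$t^2=z^2\Big(1+\frac{1+z^2}{2\nu}\Big),\qquad a=1-\frac{1+z^2}\nu,\qquad c=\frac{1+z^2}2\,\varepsilon.$$

At the mean point $(A,D)=(1+\lambda,\lambda)$, it follows that

$$t^2w=z^2\big(1+(1+z^2)\omega/4\big)+O(\varepsilon^2).$$

The function $(A,D)\mapsto\Gamma(t^2w)$ is bounded, and its derivatives through order four are uniformly bounded near the mean point. Its Hessian at that point is within $O(\varepsilon)$ of the Hessian of $\Gamma(z^2(A-D))$. The third and fourth central moments of $(A,D)$ are $O(\varepsilon^2)$. Taylor's theorem gives

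$$p(\lambda)=1-\alpha+z^2\Gamma'(z^2)\frac{1+z^2}4\,\omega+\frac12z^4\Gamma''(z^2)\,\omega+O(\varepsilon^2).$$

The two middle terms cancel by (7).

**Part 3.** Step 1 holds for any positive $(a',c')$. As $\lambda\downarrow0$, we have $w\to\xi$ and $r\to0$. The tilted law converges to one under which $\xi\sim\chi^2_{\nu-1}/(\nu+t^2)$, and $\eta$ is independent of $\xi$ with its original law. By dominated convergence, $J\to a-a'$. If $a'>a$, then $p$ decreases near zero.

If $a'=a$, then (11)–(13) hold with $c'$. Let $m_0=(\nu+t^2)/(\nu-3)$, the mean of $1/\xi$ under the limit law. Since $r/\lambda=\eta/w\le K\eta/\xi$ and $\nu>3$, dominated convergence gives

$$\frac{\tilde E[r\eta]}\lambda\to\Big(1+\frac2\mu\Big)m_0,\qquad \frac{\mu(\tilde E[\eta]-1)}\lambda\to a(m_0+t^2).$$

By (13) and (15), $J<0$ for small $\lambda$ whenever

$$\frac{c'}c<\frac{\mu}{\mu+2}\cdot\frac{1+t^2/m_0}{1+at^2}=\frac\mu{\mu+2}\cdot\frac{\nu+(\nu-2)t^2}{\nu(1+t^2)}.$$

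The last fraction exceeds $(\nu-2)/\nu$, which proves the claim. ∎

### A.2 Proof of Theorem 2

Apply Theorem 1 with $\mu=\infty$, $\theta_2=\kappa\sqrt{\nu/2}$ and $\theta_1=V+\theta_2$. As $\nu\to\infty$, we have $t\to z$ and $4cD^2\to(1+z^2)\kappa^2$. Also

$$A-aD=V+\theta_1(\xi-1)+(1-a)\theta_2\Rightarrow N(V,\kappa^2).$$

Passing to the limit proves validity for $\beta=1+z^2$, and hence for larger $\beta$.

For (6), scale so that $\kappa=1$ and write $\hat V=V+W$. Let $v$ be any nonnegative function of at most linear growth with $v(y)=y+\beta/(4y)+O(y^{-3})$ as $y\to\infty$. This covers $\tilde V_\beta$. With $\beta=0$, it also covers the flat-prior posterior mean $y+\phi(y)/\Phi(y)$.

The event $|W|>V/2$ contributes exponentially small terms. On its complement,

$$\delta:=\frac{v(\hat V)}V-1=\frac WV+\frac\beta{4V^2}-\frac{\beta W}{4V^3}+O\Big(\frac{1+W^2}{V^4}\Big).$$

Up to errors $O(V^{-4})$, the first four moments of $\delta$ are therefore

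$$E[\delta]=\frac{\beta}{4V^2},\qquad E[\delta^2]=\frac1{V^2},\qquad E[\delta^3]=E[\delta^4]=0.\tag{16}$$

Expanding $E[\Gamma(z^2(1+\delta))]$ and using (7) gives (6). In turn, (6) shows that $\beta\ge1+z^2$ is necessary. ∎

### A.3 Proof of Theorem 3

We condition on the data and write $E_*$ for the conditional expectation. Let $e_i\in\mathbb R^n$ be the $i$-th unit vector minus $\mathbf 1/n$. For a uniform index $I$, the vector $e_I$ is centered with covariance $\Pi/n$, where $\Pi$ is the projection onto $\mathbf 1^\perp$.

*Step 1: decomposition.* A resample consists of i.i.d. uniform indices $I_1,\ldots,I_s$. A run selects $T$ of these $s$ slots with replacement, independently of the indices. Relabel the slots in order of first selection, so that the output $y$ uses only slots among the first $T$. With $k=s-T$, the centered count vector is

$$C=U+M,\qquad U=\sum_{j\le T}e_{I_j},\qquad M=\sum_{j>T}e_{I_j},$$

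and $M$ is independent of $(y,U)$. Put $\epsilon=y-E_*[y]$, $\tau_n^2=E_*[\epsilon^2]$, $g=E_*[yU]$ and $\rho=\epsilon U-g$. Then

$$\epsilon C=g+\epsilon M+\rho.$$

The vectors $C$, $\epsilon M$ and $\rho$ are centered. Their covariance matrices have operator norms at most $s/n$, $Ks/n$ and $K/n$, respectively.

Let $y^0=h(X_{I_1},\ldots,X_{I_T})$ and $g^0=E_*[y^0U]$. Then $y=y^0$ except with probability at most $T^2/s$. By Cauchy–Schwarz, $|g-g^0|\le K/\sqrt{sn}$. The $i$-th coordinate of $ng^0$ is $IF(X_i;\hat F)$, so

$$n|g^0|^2=\frac1n\sum_iIF(X_i;\hat F)^2.$$

This is a V-statistic with a bounded kernel, and it converges in probability to $\sigma^2$. Thus $n|g|^2\to\sigma^2$. In the same way, $\tau_n^2\to\tau^2$ and $\hat\tau^2\to\tau^2$ in probability. Note that $\sigma^2>0$ implies $\tau^2>0$.

*Step 2: negligible terms.* For sequences of vectors indexed by the resamples, write

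$$\mathcal U(x,x')=\frac1{B(B-1)}\sum_{b\ne b'}x_b^\top x'_{b'}.$$

Then $\hat\sigma_s^2/n=\mathcal U(\epsilon C-\bar\epsilon C,\ \epsilon C-\bar\epsilon C)$, where $\bar\epsilon=o_p(1)$ is the average of the $\epsilon_b$.

Suppose the pairs $(x_b,x'_b)$ are i.i.d. and centered, with covariance norms at most $\pi/n$ and $\pi'/n$. Summands belonging to different unordered pairs $\{b,b'\}$ are uncorrelated, so

$$E_*[\mathcal U(x,x')^2]\le\frac{2\pi\pi'}{nB(B-1)},\qquad E_*[\mathcal U(g,x)^2]\le\frac{\pi|g|^2}{nB}.$$

These bounds have three consequences.

- Terms pairing $g$ with a centered vector are $O_p(n^{-1/4}\sqrt{\kappa/n})=o_p(V+\kappa)$.
- Terms pairing $\rho$ with a centered vector are $O_p(\kappa/\sqrt s)$.
- All other pairings of centered vectors are $O_p(\kappa)$, and so are negligible when multiplied by $\bar\epsilon$.

Therefore

$$\hat\sigma_s^2/n=\sigma^2/n+\mathcal U(\epsilon M,\epsilon M)+o_p(V+\kappa).$$

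*Step 3: normality.* We use the martingale approach to degenerate U-statistics (Hall 1984). Let $S_b=\sum_{j\le b}\epsilon_jM_j$ and $d_b=\epsilon_bM_b^\top S_{b-1}$, so that

$$\mathcal U(\epsilon M,\epsilon M)=\frac{2}{B(B-1)}\sum_bd_b.$$

The $d_b$ are martingale differences with conditional variances $\tau_n^2k|S_{b-1}|^2/n$. Since $E_*|S_b|^2=b\tau_n^2k(1-1/n)$, their total variance is

$$v_n^2=\frac{B(B-1)}2\,\tau_n^4k^2\,\frac{n-1}{n^2}.$$

Expanding the squares gives $E_*|M|^4\le3k^2$ and $Var_*(|S_b|^2)\le K(Bk^2+B^2k^2/n)$. Hence the sum of the conditional variances, divided by $v_n^2$, tends to one in probability. It also follows that $E_*|S_b|^4\le KB^2k^2$.

For independent centered variables $\zeta_j$, we have $E(\sum\zeta_j)^4\le\sum E\zeta_j^4+3(\sum E\zeta_j^2)^2$. Applied given the $\epsilon_j$, this shows that each coordinate of $S_b$ has fourth moment at most $K(Bk/n+B^2k^2/n^2)$. Given $S_{b-1}$, the product $M_b^\top S_{b-1}$ is a sum of $k$ uniformly drawn coordinates of $S_{b-1}$. Applying the inequality again,

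$$E_*[d_b^4]\le K\Big(\frac{Bk^2}n+\frac{B^2k^4}{n^2}\Big).$$

By Assumption 2,

$$v_n^{-4}\sum_bE_*[d_b^4]=O_p\Big(\frac n{B^2k^2}+\frac1B\Big)\to0.$$

A martingale difference array whose conditional variances sum to one in the limit, and whose fourth moments sum to zero in the limit, has an asymptotically standard normal sum (Hall and Heyde 1980, Corollary 3.1). Thus $W_n=\sum_bd_b/v_n$ is conditionally asymptotically standard normal, in probability. Moreover, $2v_n/(B(B-1))=\kappa(1+o_p(1))$. This proves the expansion of $\hat V$.

*Step 4: independence.* The central limit theorem for V-statistics gives $\sqrt n(\psi(\hat F)-\psi(F))\Rightarrow N(0,\sigma^2)$ (Serfling 1980, Chapter 6). Given the data, $\sqrt{R_0}(\hat\psi-\psi(\hat F))$ is asymptotically $N(0,\tau^2)$ and is independent of $W_n$. The conditional limits do not depend on the data, so the three variables are asymptotically independent. Combining the first two gives $Z_n$. ∎

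### A.4 Proof of Theorem 4

**Part 1.** Pass to a subsequence along which $V/(V+\kappa)\to\pi\in[0,1]$. The right side of (3) is continuous and homogeneous in $(\hat V,\kappa)$, and $\hat\kappa/\kappa\to1$ in probability. By Theorem 3, the coverage converges along the subsequence.

If $0<\pi<1$, the limit is the coverage in model (5) with parameters $(\pi,1-\pi)$, which is at least $1-\alpha$ by Theorem 2. If $\pi=0$, then $\tilde V/\kappa$ has a positive limit in distribution, so the coverage tends to one. If $\pi=1$, then $\tilde V/V\to1$ and the coverage tends to $1-\alpha$.

**Part 2.** Here $\hat\sigma_s^2/(n\kappa)=W_n+o_p(1)$. When the limit of $W_n$ is positive, the half-length divided by $\sqrt V$ diverges. When it is negative, this ratio tends to $z\sqrt\gamma$. By independence, the limiting coverage is

$$\tfrac12+\tfrac12\big(2\Phi(z\sqrt\gamma)-1\big)=\Phi(z\sqrt\gamma).$$

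**Part 3.** Let $\hat F^b$ be the empirical distribution of resample $b$. Given the data, the Hoeffding decomposition of a bounded V-statistic gives

$$\psi(\hat F^b)-\psi(\hat F)=\frac1s\sum_{j=1}^sIF(X_{I_j};\hat F)+O_p(1/s).$$

The variance of a run under $\hat F^b$ tends to $\tau^2$ in probability. As in Step 4 above, the $B$ run averages, centered at $\psi(\hat F)$ and divided by $\sqrt{\sigma^2/s+\tau^2/R}$, converge jointly with $Z_n$ to independent standard normal variables. Set

$$\theta_1=\frac{\sigma^2}n+\frac{s\tau^2}{nR},\qquad \theta_2=\Big(\frac s{nR}-\frac1{R_0}\Big)\tau^2.$$

Then $\theta_1-\theta_2=V$, $A/\theta_1\Rightarrow\chi^2_{B-1}/(B-1)$ and $D=\theta_2(1+o_p(1))$. Take a subsequence along which $\theta_2/\theta_1$ converges. If the limit is below one, Theorem 1 applies. If it is one, then $V/\theta_1\to0$ while $w/\theta_1$ has a positive limit in distribution, so the coverage tends to one. ∎

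### A.5 Proof of Theorem 5

Scale so that $\kappa=1$, and let $f(x)=2\Phi(x)-1$ for $x\ge0$. Among intervals of a given length, the centered one has the largest normal probability. Validity thus implies

$$E[f(L/\sqrt V)]\ge1-\alpha=f(z).\tag{17}$$

Define $\Lambda(x)=x-z-(f(x)-f(z))/f'(z)$. Since $f$ is concave, $\Lambda$ is convex with minimum zero at $z$. Also $\Lambda(x)\sim z(x-z)^2/2$ as $x\to z$. By (17),

$$E[L]/\sqrt V-z\ge E[\Lambda(L/\sqrt V)].$$

Fix $H>0$, let $V\in[V_0,V_0+H]$, and let $V^\circ$ be $L^2/z^2$ clipped to this interval. Clipping can only reduce $\Lambda$. Uniformly as $V_0\to\infty$,

$$\Lambda(L/\sqrt V)\ge\Lambda\big(z\sqrt{V^\circ/V}\big)=(1+o(1))\frac{z^3}{8V^2}(V^\circ-V)^2.$$

Any estimator of the mean of a unit-variance normal variable has maximum mean squared error at least $(1+4\pi^2/H^2)^{-1}$ over an interval of length $H$. This is the van Trees inequality with a squared-cosine prior (Gill and Levit 1995). Letting $V_0\to\infty$ and then $H\to\infty$ proves the first bound. For our rule, (16) with $\beta=1+z^2$ gives

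$$\frac{E[L]}{z\sqrt V}=1+\frac{E[\delta]}2-\frac{E[\delta^2]}8+O(V^{-4})=1+\frac{z^2}{8V^2}+O(V^{-4}).$$

For the second bound, choose $x_0$ with $f(x_0)=(1-\alpha)/2$. By (17) at the parameter $V+1$, the event $\{L>x_0\sqrt{V+1}\}$ has probability at least $(1-\alpha)/2$ under that parameter. The likelihood ratio of $N(V+1,1)$ to $N(V,1)$ has second moment $e$. By Cauchy–Schwarz, the same event has probability at least $(1-\alpha)^2/(4e)$ under $V$. This proves the bound. Our rule matches its order because Jensen's inequality gives $E[\tilde V]\le(V+\sqrt{V^2+2+z^2})/2$. ∎

### A.6 Proof of Theorem 6

Scale so that $\kappa=1$. Let $Q(x,y)$ be the probability of coverage given $\Delta=x$ and $\hat V=y$. It does not depend on $V$, and it vanishes for $|x|>\ell(y)$. The coverage equals $\Psi(V)/\sqrt V$, where

$$\Psi(V)=\frac1{2\pi}\iint Q(x,y)\exp\Big(-\frac{x^2}{2V}-\frac{(y-V)^2}2\Big)dx\,dy.$$

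For $V$ in a compact subset of $\mathbb C\setminus\{0\}$, the integrand is bounded in modulus by

$$K\,\mathbf 1\{|x|\le\ell(y)\}\exp\big(K\ell(y)^2+K|y|-y^2/2\big).$$

This is integrable by the growth condition, so $\Psi$ is holomorphic on $\mathbb C\setminus\{0\}$. Exact coverage on an interval would give $\Psi(V)^2=(1-\alpha)^2V$ there, and hence on all of $\mathbb C\setminus\{0\}$. But $V$ has no holomorphic square root on the punctured plane. ∎
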